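\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\S}{\mathbb S}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Spectral Complexity and the Critical Depth\\ of Random Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral complexity of a deep network is defined through its Gaussian limit at infinite width. We determine up to which depth this limit describes a network of finite width $n$, viewed as a random function on the sphere $\S^d$. For bounded smooth activations in the high-disorder regime, such as $\tanh$, there is a cutoff. If the spectral effective dimension is $o(n^2)$, the Wasserstein distance in $L^2(\S^d)$ between the network and its Gaussian field tends to zero. If it is much larger than $n^2\log^2n$, their non-constant parts are asymptotically uncorrelated under every coupling. The critical depth is therefore $4\log n/(d\log\kappa'(1))$, up to $O(\log\log n)$ layers. At the same depth, kernel regression ceases to be a Bayes-optimal way of learning the network. For ReLU the critical depth is polynomial in the width: its exponent is $1/2$ on $\S^2$, and $(2+o(1))/d$ for large $d$.
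\end{abstract}

\noindent\textbf{MSC codes}: 68T07, 60G60, 60F17, 62G08.

\section{Introduction}

Much of what is known about depth in neural networks comes from sending the width to infinity. With independent Gaussian weights, the output then becomes a Gaussian random field, whose covariance is obtained by iterating a single map $\kappa$, and Bayesian inference becomes kernel regression \cite{Neal,Lee,Hanin}. Questions about depth turn into questions about the iterates of $\kappa$. This is how the ordered and chaotic phases of deep networks were found \cite{Poole,Hayou}.

Di Lillo, Marinucci, Salvi and Vigogna \cite{DMSV} built a notion of complexity on this limit. Their \emph{spectral effective dimension} counts the spherical harmonics needed to capture most of the variance of the field. They call a network low-disorder, sparse or high-disorder according to whether $\kappa'(1)$ is smaller than, equal to or larger than $1$. They suggest that the spectrum indicates the effective number of degrees of freedom also at finite width, and they list the joint growth of depth and width among their open problems. Subsequent work on the deep Gaussian fields, such as \cite{DMM}, again lets the width diverge first.

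The order of the limits matters. A network of width $n$ and depth $L$ has about $n^2L$ parameters, whereas the spectral dimension can grow exponentially in $L$. At some depth the Gaussian field must stop being a model of the network. For a fixed set of inputs, finite-width corrections are usually measured by the ratio $L/n$ \cite{HN,RYH}. Complexity and learnability, however, concern the whole function. We therefore ask: \emph{up to which depth is a network of width $n$, as a random function, close to its Gaussian field?}

\subsection*{Our approach}
We compare the two laws in the quadratic Wasserstein distance on $L^2(\S^d)$, and we find that the answer is governed by the spectral dimension. Our contributions are the following.
\begin{enumerate}[topsep=4pt,itemsep=2pt,parsep=0pt]
\item In the high-disorder regime, the network is Gaussian until its spectral dimension reaches $n^2$, which is its number of parameters up to a logarithm. Within $O(\log\log n)$ further layers, the approximation fails completely (Theorem~\ref{thm:H}).
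\item The same depth separates two regimes of learning. Below it, no algorithm learns the random network better than kernel regression, whatever the sample size. Above it, there are sample sizes at which the Bayes predictor has vanishing error, while kernel methods learn nothing beyond the mean (Theorem~\ref{thm:learn}).
\item ReLU networks remain Gaussian up to a polynomial depth, even after their vanishing fluctuations are magnified to unit size. This depth is nevertheless much smaller than $n$ (Theorem~\ref{thm:R}).
\end{enumerate}
The negative statements come mainly from counting entropy. The real work is to show that the count is essentially attained: a random high-disorder network converts almost all of its parameters, on the logarithmic scale, into independent Gaussian degrees of freedom.

\subsection*{Comparison with the existing literature}
Quantitative Gaussian limits were obtained in \cite{BT} for finitely many inputs, in \cite{EMS} for shallow networks as random functions, and in \cite{BGRS,FHMNP} for deep networks as random functions. The closest result is due to Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP}. They prove a functional Wasserstein bound of order $n^{-1/8}$ at fixed depth, and leave open how its constant depends on the other parameters of the model. To our knowledge, no sharp range of depths was known for the functional limit. The couplings in \cite{BT,FHMNP} use that the output is Gaussian given the hidden layers. Couplings of this kind cannot go beyond half of the critical depth (Remark~\ref{rem:half}).

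On the statistical side, Cui, Krzakala and Zdeborov\'a \cite{CKZ} predicted that kernel methods are Bayes-optimal for deep random networks when sample size, width and input dimension are proportional, and observed that this fails with quadratically many samples. A rigorous reduction in the proportional regime is given in \cite{CTBB}. In those works the depth is fixed. Here the input dimension is fixed, the transition is driven by depth, and optimality holds for all sample sizes.

Several of our tools are borrowed. Stein kernels of Gaussian functionals come from \cite{Chatterjee,NP}, and their use in transport inequalities from \cite{LNP}. We combine them with Rio's inequality \cite{Rio}, extended to all dimensions by Bo\l botowski and Bouchitt\'e \cite{BB}. The idea that a product of forward and backward Gram matrices can have rank of order $n^2$ underlies work on memorization with tangent kernels \cite{MZ,BAM}. We also use Gaussian conditioning as in \cite{Yang}, the ReLU norm and angle recursions studied in \cite{HN,LN}, mutual information bounds in the style of \cite{RZ,JVR}, and the dimension argument against linear methods \cite{Hsu}.

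\section{Background and notation}

\subsection{Random fields on the sphere}
Fix $d\ge2$. Integrals over $\S^d$ refer to the uniform probability measure, and $\|\cdot\|$ is the norm of $L^2(\S^d)$. We write $\bar f=\int f$ and $f^\circ=f-\bar f$. For random elements $S,T$ of a Hilbert space, the Wasserstein distance is defined by
\[
\W(S,T)^2=\inf\E\|S-T\|^2,
\]
where the infimum runs over all couplings of the two laws.

A function $f$ on $[-1,1]$ is identified with the kernel $f(\ip{x,y})$, and a kernel with its integral operator. We write $\|A\|_{\tr}$ for the trace norm and $A\odot B$ for the pointwise product of two kernels. For a random kernel we put $\|A\|_4=(\E\iint|A|^4)^{1/4}$.

\subsection{Random neural networks}
We use the model of \cite{DMSV}, absorbing the weight variance into the activation. Let $Z$ be a standard Gaussian variable, let $\Gamma_b\in[0,1)$, and let $\sigma$ satisfy $\E\sigma(Z)^2=1-\Gamma_b$. For $z\in\R^n$ set
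\[
\Phi(z)=\big(\sqrt{\Gamma_b},\ n^{-1/2}\sigma(z_1),\dots,n^{-1/2}\sigma(z_n)\big).
\]
The network with $L$ hidden layers of width $n$ is
\[
h_0(x)=\big(\sqrt{\Gamma_b},\sqrt{1-\Gamma_b}\,x\big),\qquad h_{k+1}(x)=\Phi(W_kh_k(x)),\qquad T_{L,n}(x)=\ip{a,h_L(x)}.
\]
The matrices $W_0,\dots,W_{L-1}$ have $n$ rows. Their entries and those of $a$ are independent standard Gaussians.

Let $\kappa(u)=\Gamma_b+\E\sigma(U)\sigma(V)$, where $U,V$ are standard Gaussians with correlation $u$. By the Hermite expansion, $\kappa$ is a power series with non-negative coefficients summing to $1$. Its $k$-th iterate is denoted by $\kappa^{\circ k}$. For fixed $L$ and $n\to\infty$, the network converges to the centered Gaussian field $T_L$ with covariance
\[
\kappa_L(u)=\kappa^{\circ L}\big(\Gamma_b+(1-\Gamma_b)u\big).
\]
We put $\chi=\kappa'(1)$ and $\vs_L^2=\E\|T_L^\circ\|^2=1-\iint\kappa_L$.

The projections of $T_L$ on the spherical harmonics of different degrees, called multipoles, are independent. Following \cite{DMSV}, let $\P(X_L=\ell)$ be the variance carried by the multipole $\ell$. By \cite[Proposition A.1]{DMSV},
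\begin{equation}\label{eq:moment}
\E[X_L(X_L+d-1)]=d\,\kappa_L'(1)\le d\,\chi^L.
\end{equation}
Let $\mathcal C_\alpha$ be the least integer with $\P(X_L\le\mathcal C_\alpha)\ge1-\alpha$. The spectral effective dimension $\mathcal D_\alpha$ is the dimension of the space of harmonics of degree at most $\mathcal C_\alpha$, which is of order $(1+\mathcal C_\alpha)^d$.

\section{Main results}

Throughout, $n\to\infty$ and $L=L_n\to\infty$. We write $a\ll b$ for $a/b\to0$. In the high-disorder regime we make the following assumption.
\begin{itemize}
\item[\textbf{(H)}] The activation is bounded, with three bounded continuous derivatives, and $\chi>1$. The variance map $\mathcal V(v)=\Gamma_b+\E\sigma(\sqrt v\,Z)^2$ satisfies $|\mathcal V'(1)|<1$.
\end{itemize}
The last condition says that the calibration to unit variance is stable. It holds for multiples of $\tanh(cx)$ with any bias, because $0\le x\tanh'(x)<\tanh(x)$ for $x>0$. A direct computation shows that it also holds for the cosine and Gaussian activations. Under (H), $\kappa$ has a unique fixed point $q\in[0,1)$. It attracts $[0,1)$ and satisfies $\kappa'(q)<1$. For $\tanh$ without bias, $q=0$.

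\begin{theorem}[High-disorder]\label{thm:H}
Assume \textnormal{(H)} and let $D_L=\chi^{dL/2}$. Then $\mathcal D_\alpha\asymp D_L$ for every $\alpha\in(0,1-q)$, and the following hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $D_L\ll n^2$, then $\W(T_{L,n},T_L)\to0$.
\item If $D_L\gg n^2\log^2n$, then $\E\ip{T_{L,n}^\circ,T_L^\circ}\to0$ uniformly over all couplings, and
\[
\liminf\W(T_{L,n},T_L)^2\ge1-q.
\]
If moreover $L\le n^{1/3}$, then $\W(T_{L,n},T_L)^2\to2(1-q)$.
\end{enumerate}
\end{theorem}

In terms of the \emph{critical depth}
\[
L_c(n)=\frac{4\log n}{d\,\log\kappa'(1)},
\]
part (a) applies when $L_c-L\to\infty$, and part (b) when $L-L_c-\frac{4\log\log n}{d\log\chi}\to\infty$. The value $2(1-q)$ is the cost of matching the means of the two fields and leaving the rest independent.

Our second result gives this depth a statistical meaning. Fix $\nu>0$. We observe $y_i=T_{L,n}(x_i)+\nu Z_i$, where the $x_i$ are uniform on $\S^d$ and the $Z_i$ are standard Gaussian, all independent. A prediction rule produces a function $\hat T_i$ from the first $i-1$ observations. Its average risk is
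\[
R_N=\frac1N\sum_{i=1}^N\E\|\hat T_i-T_{L,n}\|^2.
\]
Let $R_N^{\rm Bayes}$ be the minimum over all rules. It is attained by the posterior mean of the finite-width network. Let $R_N^{\rm ker}$ be the risk of kernel ridge regression with kernel $\kappa_L$ and ridge $\nu^2$, that is, of the posterior mean for the prior $T_L$. Let $R_N^{\rm lin}$ be the infimum over the rules $\hat T_i=\sum_{j<i}y_ju_{ij}$, where the functions $u_{ij}$ may depend on the inputs in any way. This class contains ridge regression with every kernel.

\begin{theorem}[Optimality of kernel regression]\label{thm:learn}
Assume \textnormal{(H)}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $D_L\ll n^2$, then $\sup_{N\ge1}\big(R_N^{\rm ker}-R_N^{\rm Bayes}\big)\to0$.
\item If $D_L\gg n^2\log^2n$ and $L\le n^{1/3}$, there are sample sizes with $n^2L^2\ll N\ll D_L$. For all of them,
\[
R_N^{\rm Bayes}\to0,\qquad\liminf R_N^{\rm lin}\ge1-q.
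\]
\end{enumerate}
\end{theorem}

We turn to ReLU, by which we always mean $\sigma(x)=\sqrt2\max(x,0)$ and $\Gamma_b=0$. Here $\chi=1$ and $\vs_L\asymp1/L$, so the field is almost constant. The meaningful comparison is between the non-constant parts, relative to their size.

\begin{theorem}[ReLU]\label{thm:R}
Let $L=n^{\beta+o(1)}$ with $\beta>0$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\beta<\frac2{d+2}$, then $\W(T_{L,n}^\circ,T_L^\circ)/\vs_L\to0$.
\item If $\beta>\min\big(\frac12,\frac2{d-1}\big)$, then $\liminf\W(T_{L,n}^\circ,T_L^\circ)/\vs_L\ge1$.
\end{enumerate}
\end{theorem}

The two exponents coincide for $d=2$. For $d\ge3$ they do not, although their ratio tends to $1$ as $d\to\infty$.

\begin{remark}[The transition is global]
Under (H), Lemma~\ref{lem:forwardH} shows that the outputs at any fixed number of inputs are asymptotically Gaussian with covariance $\kappa_L$ for all $L\le n^{1/3}$. The inputs may even depend on $n$. Finite-dimensional distributions therefore do not detect the cutoff.
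\end{remark}

\begin{remark}[Beyond conditional Gaussianity]\label{rem:half}
Given the hidden layers, $T_{L,n}$ is a Gaussian field in a space of dimension at most $n+1$. Suppose that $T_L$ is coupled with this conditional law, and hence is independent of the hidden layers. By Lemma~\ref{lem:eigen}, the cost is at least $1-q-o(1)$ as soon as $D_L\gg n$. Between depths $L_c/2$ and $L_c$, the network is thus a mixture of Gaussian fields that are all far from $T_L$, although the mixture is close to $T_L$.
\end{remark}

\begin{remark}[Size of the critical depth]
For $\tanh$ without bias, $\chi\approx1.18$. On $\S^2$ with $n=1000$, this gives $L_c\approx84$. The formula is asymptotic, so this value is only indicative. It is comparable to the largest depth, $80$, simulated in \cite{DMSV}.
\end{remark}

\subsection{Idea of the proofs}
The proofs are in Appendix~\ref{app}. We freeze the output weights and all hidden layers except one, and integrate by parts in that layer. This gives a Stein kernel of the form $A\odot B$. Here $A$ is the Gram kernel of the features entering the layer, and $B$ is a Gram kernel of the gradients propagated back to it. The squared Wasserstein distance is controlled by the trace norm of the error in $A\odot B$, with no dependence on the dimension or on small eigenvalues (Lemma~\ref{lem:stein}).

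Suppose that each factor deviates from its limit by $\eta$. On $D$ harmonics, the error in one factor has trace norm at most $\sqrt D\,\eta$. Since $\eta\approx n^{-1/2}$ under (H), this bound only reaches $D\ll n$. The product of the two errors, however, has trace norm at most $\sqrt D\,\eta^2$, which reaches $D\ll n^2$.

Two cross terms remain, in which an error is multiplied by a limit kernel. They are harmless if that kernel is concentrated near the diagonal. Depth provides this concentration, as long as the chosen layer is far from both the input and the output. For ReLU the same argument applies with $D=L^d$ and $\eta\approx\sqrt{L/n}$.

\section{Conclusions and future work}
In the high-disorder regime, the spectral effective dimension tells how many parameters a random network needs in order to behave like its Gaussian field. It also tells when the finite network can be learned better than by a kernel method. Several questions remain open.
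\begin{itemize}
\item Theorem~\ref{thm:H} leaves a window of $O(\log\log n)$ layers. We expect the transition to occur at $D_L\asymp n^2\log^2n$.
\item The exact ReLU exponent is not determined for $d\ge3$.
\item We have not treated the rescaled fluctuations of smooth activations with $\chi\le1$.
\item Couplings in stronger norms would allow one to transfer results on excursion sets to finite networks.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BGRS} K. Balasubramanian, L. Goldstein, N. Ross, A. Salim. Gaussian random field approximation via Stein's method with applications to wide random neural networks. \emph{Appl. Comput. Harmon. Anal.} 72, 2024.
\bibitem{BT} A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. \emph{Mach. Learn.} 113, 2024.
\bibitem{BB} K. Bo\l botowski, G. Bouchitt\'e. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\R^d)$. arXiv:2511.00232.
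\bibitem{BAM} S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.
\bibitem{CTBB} F. Camilli, D. Tieplova, E. Bergamin, J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. \emph{COLT}, 2025.
\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
\bibitem{CKZ} H. Cui, F. Krzakala, L. Zdeborov\'a. Bayes-optimal learning of deep random networks of extensive-width. \emph{ICML}, 2023.
\bibitem{DMM} S. Di Lillo, L. Maini, D. Marinucci. Phase transitions in the fluctuations of functionals of random neural networks. arXiv:2604.19738.
\bibitem{DMSV} S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Spectral complexity of deep neural networks. arXiv:2405.09541.
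\bibitem{EMS} R. Eldan, D. Mikulincer, T. Schramm. Non-asymptotic approximations of neural networks by Gaussian processes. \emph{COLT}, 2021.
\bibitem{FHMNP} S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092.
\bibitem{Hanin} B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem{HN} B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 2020.
\bibitem{Hayou} S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
\bibitem{Hsu} D. Hsu. Dimension lower bounds for linear approaches to function approximation. Note, 2021.
\bibitem{JVR} H. J. Jeon, B. Van Roy. An information-theoretic framework for deep learning. \emph{NeurIPS}, 2022.
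\bibitem{LNP} M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.
\bibitem{Lee} J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington, J. Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.
\bibitem{LN} M. Li, M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{MZ} A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann. Statist.} 50, 2022.
\bibitem{Neal} R. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem{NP} I. Nourdin, G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{Poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
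\bibitem{Rio} E. Rio. Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45, 2009.
\bibitem{RYH} D. Roberts, S. Yaida, B. Hanin. \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.
\bibitem{RZ} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{Schoenberg} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.} 9, 1942.
\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Yang} G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Section~\ref{A1} deals with the limiting kernels. Section~\ref{A2} reduces Gaussian approximation to estimates involving two inputs, which are proved in Sections~\ref{A3}--\ref{A5}. Section~\ref{A6} contains the entropy bound, and Section~\ref{A7} the proofs of the theorems.

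Constants $c,C>0$ may depend on $d,\sigma,\Gamma_b$, and $n$ is assumed large. We write
\[
F=T_{L,n},\qquad G_k(x,y)=\ip{h_k(x),h_k(y)},\qquad\psi(s)=1-\kappa(1-s).
\]
We set $\Lambda_k=\chi^{k/2}$ under (H) and $\Lambda_k=k$ for ReLU. In both cases $D_k=\Lambda_k^d$.

\subsection{On the link between depth and spectral dimension}\label{A1}

For a power series $f(u)=\sum_jf_ju^j$ and $J\ge2$, split $f=f_{<J}+f_{\ge J}$ according to the degree. Put $[f]=\sum_j|f_j|$ and $[f]_J=\sum_{j<J}|f_j|$. We need four elementary facts.

First, a product of two Hilbert--Schmidt operators is of trace class, which gives
\begin{equation}\label{eq:factor}
A(x,y)=\ip{U(x),V(y)}\quad\Longrightarrow\quad\|A\|_{\tr}^2\le\int|U|^2\int|V|^2.
\end{equation}
Second, $\ip{x,y}^j=\ip{x^{\otimes j},y^{\otimes j}}$. Applying \eqref{eq:factor} to each term of the singular value decomposition of a kernel $E$, we get
\begin{equation}\label{eq:schur}
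\|f\odot E\|_{\tr}\le[f]\,\|E\|_{\tr}.
\end{equation}
In particular $\|f\|_{\tr}\le[f]$. Third, $\int|\ip{x,y}|^J\,dy\le CJ^{-d/2}$, so that
\begin{equation}\label{eq:high}
\|f_{\ge J}\|_{\rm op}\le C[f]J^{-d/2},\qquad\|f_{\ge J}\|_4\le C[f]J^{-d/8}.
\end{equation}
Fourth, $(1-1/J)^J\ge1/4$. Hence, if all $f_j\ge0$,
\begin{equation}\label{eq:low}
[f]_J\le4f(1-1/J).
\end{equation}

\begin{lemma}\label{lem:iterates}
Let $k\to\infty$ and $2\le J\ll\Lambda_k^2$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Under \textnormal{(H)}, $\kappa_k(u)\to q$ uniformly on $|u|\le1-1/J$, and $\vs_k^2\to1-q$.
\item For ReLU, with $c_0=\sqrt2/(3\pi)$ and uniformly in $s\in(0,2]$,
\begin{equation}\label{eq:relu}
\psi^{\circ k}(s)^{-1/2}=s^{-1/2}+(c_0+o(1))k.
\end{equation}
In particular $\psi^{\circ k}\le C(k+1)^{-2}$, and $\vs_k^2\sim1-\kappa_k(1-1/J)\sim(c_0k)^{-2}$.
\end{enumerate}
In both cases, for every $R>0$,
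\begin{equation}\label{eq:band}
1-\kappa_k(0)\sim\vs_k^2,\qquad[\kappa_k-\kappa_k(0)]_J=o(\vs_k^2),\qquad\P(X_k>R\Lambda_k)\le C\vs_k^2/R^2.
\end{equation}
\end{lemma}

\begin{proof}
(a) The map $\psi$ is increasing and sends $(0,1]$ into itself. Since $\kappa''(1)=\E\sigma''(Z)^2<\infty$, we have $1/\psi(s)\le1/(\chi s)+C$ on this interval. Iteration gives $1/\psi^{\circ m}(s)\le\chi^{-m}/s+C$. Thus there is $c\in(0,1)$ such that, for each fixed $r$ and large $k$, we have $\psi^{\circ(k-r)}((1-\Gamma_b)/J)\ge c$. It follows that $\kappa_k(1-1/J)\le\kappa^{\circ r}(1-c)$, and the right side tends to $q$ as $r\to\infty$. Finally, $\kappa_k(0)\to q$ and $|\kappa_k(u)-\kappa_k(0)|\le\kappa_k(|u|)-\kappa_k(0)$.

(b) The arc-cosine formula for $\kappa$ gives $\psi'(s)=1-\arccos(1-s)/\pi$. Hence $\psi(s)^{-1/2}-s^{-1/2}$ is bounded, and it tends to $c_0$ as $s\to0$. Since $\psi^{\circ j}(s)\le\psi^{\circ j}(2)\to0$, summing along the orbit gives \eqref{eq:relu}.

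In both cases the asymptotics of $\vs_k$ follow by dominated convergence. Then \eqref{eq:band} follows from \eqref{eq:low}, and from \eqref{eq:moment} with Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:eigen}
Assume \textnormal{(H)}. Let $f_L$ be power series with non-negative coefficients such that $f_L-\kappa_L\to0$ uniformly on $[0,1]$. If $N\ll D_L$, the $N$ largest eigenvalues of $f_L$ sum to at most $q+o(1)$. Moreover, $\mathcal D_\alpha\asymp D_L$ for $\alpha\in(0,1-q)$.
\end{lemma}

\begin{proof}
Choose $J$ with $N\ll J^{d/2}\ll D_L$. By \eqref{eq:high} and \eqref{eq:low}, the sum is at most
\[
f_L(0)+4\big(f_L(1-1/J)-f_L(0)\big)+CNJ^{-d/2}=q+o(1).
\]
Taking $f_L=\kappa_L$ shows that $\mathcal D_\alpha/D_L$ cannot tend to $0$ along a subsequence, because $q<1-\alpha$. The upper bound on $\mathcal D_\alpha$ follows from \eqref{eq:band}.
\end{proof}

\subsection{Gaussian approximation through one hidden layer}\label{A2}

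\begin{lemma}\label{lem:stein}
Let $X$ be a centered, square-integrable random vector in $\R^D$. Let $\tau$ be an integrable random matrix such that $\E\ip{X,\phi(X)}=\E\sum_{i,j}\tau_{ij}\partial_j\phi_i(X)$ for all smooth Lipschitz maps $\phi:\R^D\to\R^D$. Then, for $Y\sim\mathcal N(0,\Sigma)$,
\[
\W(X,Y)^2\le2\,\E\|\tau-\Sigma\|_{\tr}.
\]
\end{lemma}

\begin{proof}
The first step is the inequality of \cite[Theorem 3.1]{BB}, for which we include a convexification argument. By Kantorovich duality, $\W(X,Y)^2$ is the supremum of $\E\varphi_1(X)-\E\varphi_2(Y)$ over bounded continuous functions with $\varphi_1(x)-\varphi_2(y)\le|x-y|^2$. Given such a pair, put
\[
f_-(w)=\sup_x\{\varphi_1(x)-2|x-w|^2\},\qquad f_+(w)=\inf_y\{\varphi_2(y)+2|y-w|^2\}.
\]
Then $\varphi_1\le f_-\le f_+\le\varphi_2$. Define $f$ by letting $f+2|\cdot|^2$ be the convex envelope of $f_++2|\cdot|^2$. Since $f_-+2|\cdot|^2$ is convex, $f_-\le f\le f_+$.

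The second differences of $f_++2|\cdot|^2$ with step $v$ are at most $8|v|^2$. The envelope inherits this bound, as one sees by translating all points of a convex combination by $\pm v$. So the second differences of $f$ lie in $[-4|v|^2,4|v|^2]$. After mollification, it suffices to bound $\E f(X)-\E f(Y)$ for smooth $f$ with bounded derivatives and $\|\nabla^2f\|_{\rm op}\le4$.

Take $Y$ independent of $(X,\tau)$, and let $Z_t=\sqrt t\,X+\sqrt{1-t}\,Y$. Integrating by parts in $X$ and in $Y$,
\[
\frac d{dt}\E f(Z_t)=\frac12\,\E\tr\big((\tau-\Sigma)\nabla^2f(Z_t)\big)\le2\,\E\|\tau-\Sigma\|_{\tr}.\qedhere
\]
\end{proof}

Fix a layer $k<L$, and put $K=L-k$, $h=h_k$, $W=W_k$. Then $F(x)=g(Wh(x))$, where the random function $g:\R^n\to\R$ is built from the later weights, and $h,W,g$ are independent. Let $Q$ be an orthogonal projection that depends only on $h$. It will be used to freeze the constant part of the features. Let $\F$ be the $\sigma$-field generated by $WQ$ and by all weights outside $W$. With an independent copy $\hat W$ of $W$, set
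\[
W^t=WQ+\big(tW+\sqrt{1-t^2}\,\hat W\big)(I-Q).
\]
Given a number $\bar q\in[0,1]$, we define two random kernels and their deterministic counterparts:
\begin{align*}
A(x,y)&=\ip{h(x),(I-Q)h(y)},&A_\star&=\kappa_k-\bar q,\\
B(x,y)&=\int_0^1\ip{\nabla g(W^th(x)),\nabla g(Wh(y))}\,dt,&B_\star&=\int_0^1(\kappa^{\circ K})'\big((1-t)\bar q+t\kappa_k\big)\,dt.
\end{align*}
Write $E_A=A-A_\star$ and $E_B=B-B_\star$. The series $B_\star$ has non-negative coefficients, and
\begin{equation}\label{eq:product}
[B_\star]\le\chi^K,\qquad A_\star\odot B_\star=\kappa_L-\kappa^{\circ K}(\bar q).
\end{equation}
Given $h$, the $n$ coordinate pairs of $(W^th(x),Wh(y))$ are i.i.d.\ centered Gaussian, with variances $|h(x)|^2,|h(y)|^2$ and covariance
\begin{equation}\label{eq:cov}
(1-t)\ip{h(x),Qh(y)}+t\,G_k(x,y).
\end{equation}

\begin{proposition}\label{prop:layer}
Assume \textnormal{(H)} or ReLU. For all $M\ge1$ and $J\ge2$ there is a coupling in which $T_L^\circ$ is independent of $\F$ and
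\[
\E\|F^\circ-T_L^\circ\|^2\le9\Delta+6\,\P(X_L>M)+3\big(\E\|F^\circ\|^2-\vs_L^2\big),
\]
where
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta={}&CM^{d/2}\Big(\|E_A\|_4\|E_B\|_4+J^{-d/8}\big([A_\star]\|E_B\|_4+[B_\star]\|E_A\|_4\big)\Big)\\
&+[A_\star]_J\,\E\|E_B\|_{\tr}+[B_\star]_J\,\E\|E_A\|_{\tr}.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Let $\Pi$ be the projection on the multipoles $1\le\ell\le M$, and let $X=\Pi(F-\E[F|\F])$. Given $\F$, the field $F$ is a Lipschitz function of the Gaussian matrix $W(I-Q)$. The gradient of $F(x)$ is $\nabla g(Wh(x))\otimes(I-Q)h(x)$ almost everywhere. For Lipschitz functions of this matrix, the Gaussian covariance identity \cite{Chatterjee,NP} reads
\begin{equation}\label{eq:covid}
\operatorname{Cov}(f_1,f_2\,|\,\F)=\int_0^1\E\big[\ip{\nabla f_1(W^t),\nabla f_2(W)}\,\big|\,\F\big]\,dt.
\end{equation}
Apply it with $f_1=X_i$ and $f_2=\phi_i(X)$. We find that, conditionally on $\F$, the hypothesis of Lemma~\ref{lem:stein} holds with $\tau=\Pi(A\odot B)\Pi$.

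Let $\Sigma=\Pi\kappa_L\Pi$. Since $\Pi$ annihilates constants, \eqref{eq:product} gives
\[
\tau-\Sigma=\Pi\big(E_A\odot E_B+A_\star\odot E_B+B_\star\odot E_A\big)\Pi.
\]
Split $A_\star$ and $B_\star$ at degree $J$, and bound the two terms of low degree by \eqref{eq:schur}. For the other three terms, use that $\Pi$ has rank at most $CM^d$, so that the trace norm is at most $CM^{d/2}$ times the Hilbert--Schmidt norm. The Cauchy--Schwarz inequality and \eqref{eq:high} then give $\E\|\tau-\Sigma\|_{\tr}\le\Delta$.

Apply Lemma~\ref{lem:stein} conditionally, choosing the optimal couplings measurably \cite[Corollary 5.22]{Villani}. We obtain a copy $Y$ of $\Pi T_L$, independent of $\F$, with $\E\|X-Y\|^2\le2\Delta$. Complete it to $T_L^\circ$ by adding independent higher multipoles, so that $\E\|T_L^\circ-Y\|^2=\P(X_L>M)$.

Finally, $X$ is an orthogonal projection of $F^\circ$ in $L^2(\Omega\times\S^d)$, and $\E\|X\|^2=\E\tr\tau\ge\tr\Sigma-\Delta$. Therefore
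\[
\E\|F^\circ-X\|^2=\E\|F^\circ\|^2-\E\|X\|^2\le\E\|F^\circ\|^2-\vs_L^2+\P(X_L>M)+\Delta.
\]
The triangle inequality concludes the proof.
\end{proof}

\subsection{Backpropagation of two inputs}\label{A3}

Put $\eps=n^{-1/2}\log n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$, uniformly in the inputs and in the layer index. All our error bounds are at least a fixed negative power of $n$. So, for variables with bounded moments of every order, a bound that holds w.o.p.\ also holds in $L^4(\P)$.

We call $\xi$ an \emph{$n$-average} if, conditionally on the past, it is the mean of $n$ independent centered variables with bounded subexponential norms. Its conditional moment generating function is then at most $e^{C\lambda^2/n}$ for $|\lambda|\le cn$. Hence $\xi=O(n^{-1/2})$ in every $L^p$. By Chernoff's bound, an adapted sequence of $L\le n$ such variables satisfies
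\begin{equation}\label{eq:mart}
\max_j|\xi_j|\le\eps,\qquad\max_j|\xi_1+\dots+\xi_j|\le\sqrt L\,\eps\qquad\text{w.o.p.}
\end{equation}

Let $z,z'\in\R^n$ be independent of $g$. Put $U_j=W_{k+j}$ for $1\le j<K$, and $U_K=a^\top$. Let $\mathrm D\Phi$ be the Jacobian of $\Phi$, with $\sigma'(0)=0$ for ReLU. The forward and backward passes are
\[
z_1=z,\quad z_{j+1}=U_j\Phi(z_j)\ \ (j<K),\qquad b_{K+1}=1,\quad b_j=\mathrm D\Phi(z_j)^\top U_j^\top b_{j+1}\ \ (j\le K),
\]
so that $b_1=\nabla g(z)$. Define $z_j',b_j'$ from $z'$ in the same way. The matrix $S_j=\mathrm D\Phi(z_j)\mathrm D\Phi(z_j')^\top$ is diagonal with entries $O(1/n)$, and its trace is
\[
r_j=\frac1n\sum_{i=1}^n\sigma'(z_{j,i})\sigma'(z_{j,i}').
\]

\begin{lemma}\label{lem:back}
Assume either \textnormal{(H)} with $K$ fixed, in which case the constants depend on $K$, or ReLU with $K\le\sqrt n$. Then $|b_j|$ has bounded moments of every order, and $|b_j|\le C\log n$ w.o.p. Moreover,
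\begin{equation}\label{eq:back}
\ip{\nabla g(z),\nabla g(z')}=r_1\cdots r_K+\sum_{j=1}^Kr_1\cdots r_{j-1}\big(|b_{j+1}||b_{j+1}'|\,\xi_j+\zeta_j\big).
\end{equation}
Here $\xi_K,\dots,\xi_1$ are $n$-averages for a filtration in which $b_{j+1},b_{j+1}'$ and all the $r_i$ are known before $\xi_j$. The remainders satisfy $|\zeta_j|\le Cn^{-1}\log^3n$, w.o.p.\ and in $L^4$.
\end{lemma}

\begin{proof}
Let $v_i$ be a vector such that $(z_i,v_i)$ is independent of $U_i,\dots,U_K$. Propagate it by $v_{l+1}=\mathrm D\Phi(z_{l+1})U_lv_l$. We claim that
\begin{equation}\label{eq:tangent}
|v_K|\le C|v_i|\ \text{ w.o.p.},\qquad\E|v_K|^p\le C_p\,\E|v_i|^p.
\end{equation}
For fixed $K$, this follows from the standard bounds on the norms of Gaussian matrices. For ReLU, the symmetry $U_l\mapsto-U_l$ shows that $|v_{l+1}|^2=|v_l|^2(1+\xi)$ with $\xi$ an $n$-average, unless $\Phi(z_l)=0$, in which case $v_{l+1}=0$. The claim then follows from $1+\xi\le e^\xi$.

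Each coordinate of $b_j$ has the form $\ip{a,v_K}$, with a starting vector satisfying $|v_j|\le Cn^{-1/2}$. As $a$ is independent of $v_K$, the bounds on $|b_j|$ follow.

For $j<K$, let $P_j$ be the projection on the span of $\Phi(z_j),\Phi(z_j')$, and let $P_K=0$. With independent copies $\hat U_j$, put $\tilde U_j=U_j(I-P_j)+\hat U_jP_j$. Let $\mathcal G_{j+1}$ be generated by the two forward passes and by $U_i,\hat U_i$ for $i>j$. The forward passes depend on $U_j$ only through $U_jP_j$. Hence $\tilde U_j$ is a standard Gaussian matrix independent of $\mathcal G_{j+1}$. Write
\[
U_j^\top b_{j+1}=w+e,\qquad w=\tilde U_j^\top b_{j+1},\qquad e=P_j(U_j-\hat U_j)^\top b_{j+1},
\]
and define $w',e'$ likewise. Then $\ip{b_j,b_j'}=\ip{w+e,S_j(w'+e')}$. Given $\mathcal G_{j+1}$, the coordinate pairs of $(w,w')$ are i.i.d.\ Gaussian, so
\[
\ip{w,S_jw'}=r_j\ip{b_{j+1},b_{j+1}'}+|b_{j+1}||b_{j+1}'|\,\xi_j
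\]
with $\xi_j$ an $n$-average. The sum $\zeta_j$ of the other three terms satisfies
\[
|\zeta_j|\le|e||P_jS_jw'|+|e'||P_jS_jw|+C|e||e'|/n.
\]

The matrix $P_jS_j$ is $\mathcal G_{j+1}$-measurable, with rank at most $2$ and norm $O(1/n)$. Thus $|P_jS_jw|\le Cn^{-1}\log^2n$ w.o.p. For a vector $f$ in an orthonormal basis of the range of $P_j$, we have $\ip{e,f}=\ip{a,v_K}$, with starting vector $v_{j+1}=\mathrm D\Phi(z_{j+1})(U_j-\hat U_j)f$. This vector is bounded w.o.p., so \eqref{eq:tangent} gives $|e|\le C\log n$ w.o.p. The same bounds hold for $w'$ and $e'$, which proves the estimate on $\zeta_j$. Solving the recursion for $\ip{b_j,b_j'}$ gives \eqref{eq:back}.
\end{proof}

\subsection{Kernel fluctuations in the high-disorder regime}\label{A4}

Let $\Sigma_k(x,y)$ be the Gram matrix of $h_k(x),h_k(y)$. Let $\Sigma_k^\star(x,y)$ be the correlation matrix with off-diagonal entry $\kappa_k(\ip{x,y})$. A direct iteration would amplify the errors by $\chi^k$. We avoid this by measuring them in the hyperbolic metric.

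\begin{lemma}\label{lem:forwardH}
Assume \textnormal{(H)} and $k\le n^{1/3}$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For all $x,y$, we have $|\Sigma_k-\Sigma_k^\star|\le Ck\eps$ w.o.p.
\item $\|\Sigma_k-\Sigma_k^\star\|_4\le Cn^{-1/2}(1+e^{-ck}\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity we may assume $x\ne\pm y$. We may also assume that
\begin{equation}\label{eq:nondeg}
1-\kappa(\rho)\ge c(1-\rho),\qquad1+\kappa(\rho)\ge c
\end{equation}
for all $\rho\in[-1,1]$ within a fixed distance of the orbit $(\kappa_j(\ip{x,y}))_j$. Indeed, \eqref{eq:nondeg} can fail only near $\rho=-1$, and only if $|\kappa(-1)|=1$. In that case $\sigma$ is even, or $\sigma$ is odd and $\Gamma_b=0$. If $\Gamma_b>0$, the orbit then stays above $\min(0,2\Gamma_b-1)>-1$. If $\Gamma_b=0$, replacing $y$ by $-y$ multiplies $G_j$ and $\kappa_j$ by the same sign. We can then take $\ip{x,y}\ge0$, and the orbit is non-negative.

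At a given layer $j$, let $v,v'$ be the squared norms of the two feature vectors, $\delta$ their squared distance, and $\rho$ the cosine of their angle. The subscript $+$ refers to the next layer. Let $U,V$ be standard Gaussians with correlation $\rho$. Since $\sigma$ is bounded and Lipschitz, \eqref{eq:mart} shows that w.o.p., at every layer,
\begin{gather*}
|v_+-\mathcal V(v)|\le\eps,\qquad|v_+'-\mathcal V(v')|\le\eps,\qquad|v_+-v_+'-\mathcal V(v)+\mathcal V(v')|\le\eps\sqrt\delta,\\
\big|\delta_+-\E\big(\sigma(\sqrt vU)-\sigma(\sqrt{v'}V)\big)^2\big|\le\eps\delta.
\end{gather*}
We work on this event. Choose $\lambda<1$ with $|\mathcal V'|\le\lambda$ near $1$. Then $|v-1|,|v'-1|\le C_1\eps$ at all layers, with $C_1=1/(1-\lambda)$. We prove by induction on $j$ that
\begin{equation}\label{eq:induction}
|v-v'|\le C_2\eps\sqrt\delta,\qquad|\artanh\rho-\artanh\kappa_j(\ip{x,y})|\le C_3j\eps.
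\end{equation}
Both hold for $j=0$. Assume them at layer $j$. Since $j\eps\to0$, the bounds \eqref{eq:nondeg} apply to $\rho$. The identity $\delta=(\sqrt v-\sqrt{v'})^2+2\sqrt{vv'}(1-\rho)$ gives
\begin{equation}\label{eq:delta}
\delta=2(1-\rho)(1+O(\eps)).
\end{equation}

Replacing $\sigma(\sqrt{v'}V)$ by $\sigma(\sqrt vV)$ costs $O(\eps\sqrt\delta)$ in $L^2$. The function $f(t)=\sigma(\sqrt vt)-\sigma(t)$ satisfies $|f'(t)|\le C\eps(1+|t|)$, so $f(U)-f(V)$ is also $O(\eps\sqrt\delta)$ in $L^2$. Since $\E(\sigma(U)-\sigma(V))^2=2(1-\kappa(\rho))\asymp\delta$, we obtain
\[
\delta_+=2(1-\kappa(\rho))(1+O(\eps)).
\]
As $\chi>1$, there is $\delta_0\in(0,1)$, not depending on $C_2$, such that $\delta_+\ge\min(\delta,\delta_0)$ for large $n$. If $\delta_+\ge\delta$, then $|v_+-v_+'|\le(\lambda C_2+1)\eps\sqrt{\delta_+}$. If $\delta_+\ge\delta_0$, we use $|v_+-v_+'|\le2C_1\eps$. In both cases the first inequality in \eqref{eq:induction} propagates with $C_2=2C_1/\sqrt{\delta_0}$.

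Now \eqref{eq:delta} holds at the next layer. With \eqref{eq:nondeg}, it gives $1\pm\rho_+=(1\pm\kappa(\rho))(1+O(\eps))$ for both signs. Thus $|\artanh\rho_+-\artanh\kappa(\rho)|\le C_3\eps$, where $C_3$ is determined by $C_1$ and $C_2$. The function $\kappa$ maps the complex unit disc holomorphically into itself. By the Schwarz--Pick lemma, it does not increase the distance $|\artanh u-\artanh u'|$. This closes the induction and proves (a).

(b) Let $\mathcal M(\Sigma_j)$ be the conditional expectation of $\Sigma_{j+1}$. In the coordinates $(v,v',G)$, the map $\mathcal M$ is smooth near its fixed point $(1,1,q)$. Its Jacobian there is triangular, with diagonal $\mathcal V'(1),\mathcal V'(1),\kappa'(q)$. In a suitable norm it is therefore a contraction, with a factor $\lambda_1<1$, on a ball centered at this point.

For bounded $k$, (b) follows from (a). Otherwise put $j=\lceil k/2\rceil$, and suppose first that $|\ip{x,y}|\le1-\chi^{-j/2}$. By Lemma~\ref{lem:iterates} and (a), both $\Sigma_j^\star$ and $\Sigma_j$ lie in the ball w.o.p. The entries of $\Sigma_{i+1}-\mathcal M(\Sigma_i)$ are $n$-averages. So w.o.p.\ both orbits stay in the ball, and
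\[
|\Sigma_k-\Sigma_k^\star|\le C\lambda_1^{k-j}j\eps+C\sum_{i=j}^{k-1}\lambda_1^{k-1-i}\,|\Sigma_{i+1}-\mathcal M(\Sigma_i)|.
\]
This is $O(e^{-ck}\eps+n^{-1/2})$ in $L^4$. The remaining pairs $(x,y)$ have measure at most $Ce^{-ck}$, and for them we use (a).
\end{proof}

\begin{proposition}\label{prop:H}
Assume \textnormal{(H)} and $L\le n^{1/3}$. Fix $K$ and let $k=L-K$. If $q=0$, take $Q=0$ and $\bar q=0$. If $q>0$, let $Q$ project on the line through $\bar h=\int h$, and take $\bar q=\iint\kappa_k$. Then, with $\eta=n^{-1/2}(1+e^{-cL}\log n)$,
\[
\|E_A\|_4+\|E_B\|_4\le C_K\eta,\qquad\E\|E_B\|_{\tr}\le C_K,\qquad\E\|E_A\|_{\tr}\le C,
\]
where the last constant does not depend on $K$.
\end{proposition}

\begin{proof}
The trace bounds follow from \eqref{eq:factor}, the boundedness of $h$, and Lemma~\ref{lem:back}.

If $q>0$, then $\ip{h(x),Qh(y)}=\ip{h(x),\bar h}\ip{\bar h,h(y)}/|\bar h|^2$. The three quantities on the right are averages of $G_k$. By Lemma~\ref{lem:forwardH}(b), each is within $C_K\eta$ of $\bar q$ in the norm $\|\cdot\|_4$. Since $\bar q\to q>0$ and the left side is bounded, it is also within $C_K\eta$ of $\bar q$. The same conclusion is trivial if $q=0$. This bounds $E_A$.

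By \eqref{eq:cov}, it also shows that $\|\Sigma-\Sigma^\star\|_4\le C_K\eta$, uniformly in $t$. Here $\Sigma$ is the conditional covariance matrix of a coordinate pair of $(z,z')=(W^th(x),Wh(y))$, and $\Sigma^\star$ is the correlation matrix with off-diagonal entry $\rho=(1-t)\bar q+t\kappa_k(\ip{x,y})$.

For $f\in\{\sigma,\sigma'\}$ and a centered Gaussian pair $(U,V)$, the expectation $\E f(U)f(V)$ is Lipschitz in the covariance matrix, by Gaussian interpolation. For $f=\sigma'$ and unit variances, it equals $\kappa'$ evaluated at the correlation. By induction over the $K$ layers, conditionally on $h$,
\[
r_j=\kappa'\big(\kappa^{\circ(j-1)}(\rho)\big)+O_K\big(n^{-1/2}+|\Sigma-\Sigma^\star|\big)\quad\text{in }L^4.
\]
The $r_j$ are bounded, so $r_1\cdots r_K$ equals $(\kappa^{\circ K})'(\rho)$ up to an error of the same order. The sum in \eqref{eq:back} is $O_K(n^{-1/2})$ in $L^4$. Integrating over $h$, $x$, $y$ and $t$ gives the bound on $E_B$.
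\end{proof}

\subsection{Kernel fluctuations for ReLU}\label{A5}

In this section $L\le\sqrt n$ and $\eta=\sqrt{L/n}\,\log^3n$. The map $\psi$ is concave and increasing on $[0,2]$, with $\psi(0)=0$ and $\psi(2)=1$. Therefore $\psi(s)\ge s/2$, and $t\mapsto\log\psi(e^t)$ is increasing and $1$-Lipschitz.

\begin{lemma}\label{lem:forwardR}
Propagate two non-zero vectors $p_0,p_0'$ through the same random layers, obtaining $p_j,p_j'$. Let $1-s_j$ be the cosine of their angle, and suppose $s_0>0$. Then w.o.p., for all $j\le L$,
\[
\frac{|p_j|}{|p_0|}=1+O(\eta),\qquad s_j=\psi^{\circ j}(s_0)(1+O(\eta)),\qquad\frac{|p_j|\,|p_0'|}{|p_j'|\,|p_0|}=1+O(\eps\log L).
\]
Moreover, $|p_j|/|p_0|$ has second moment $1$ and bounded moments of every order.
\end{lemma}

\begin{proof}
By homogeneity we may normalize both vectors before each step. Their images satisfy
\[
|p_+|^2=1+\xi^1,\quad|p_+'|^2=1+\xi^2,\quad|p_+-p_+'|^2=2\psi(s)(1+\xi^3),\quad\xi^1-\xi^2=\sqrt s\,\xi^4,
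\]
where the $\xi^i$ are $n$-averages. We stop if a vector or the angle vanishes, which does not happen as long as all $|\xi^i|\le\eps$. The statements about $|p_j|$ follow from \eqref{eq:mart}, from $L\eps^2\le\eta$, and from $1+\xi\le e^\xi$.

Next, $2|p_+||p_+'|s_+=|p_+-p_+'|^2-(|p_+|-|p_+'|)^2$. Hence w.o.p.
\[
\log s_+=\log\psi(s)+\gamma,\qquad\gamma=\xi^3-\tfrac12(\xi^1+\xi^2)+O(\eps^2).
\]
The partial sums of the errors $\gamma_j$ are $O(\eta)$ by \eqref{eq:mart}. Put $e_j=\log s_j-\log\psi^{\circ j}(s_0)$. Then $e_{j+1}=a_je_j+\gamma_j$ for some $a_j\in[0,1]$. So $e_j$ is a sum of the $\gamma_i$ with monotone weights in $[0,1]$, and summation by parts gives $e_j=O(\eta)$.

Finally, step $j$ changes the logarithm of the ratio of the norms by $O(\eps\sqrt{s_j})=O(\eps/(j+1))$.
\end{proof}

\begin{proposition}\label{prop:R}
Fix $\delta\in(0,1/2)$ and let $k=\lfloor\delta L\rfloor$. Put $u(x)=h(x)/|h(x)|$, with $u(x)=0$ if $h(x)=0$. Let $Q$ project on the line through $\bar u=\int u$, and take $\bar q=1-\vs_k^2$. Then
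\[
\|E_A\|_4\le C\eta k^{-2},\qquad\|E_B\|_4\le C_\delta\eta,\qquad\E\|E_A\|_{\tr}\le Ck^{-2},\qquad\E\|E_B\|_{\tr}\le C.
\]
Moreover, $\E\|F^\circ\|^2=\vs_L^2(1+O(\eta))+O(\eps^2\log^2L)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:forwardR}, for each pair $x,y$ we have w.o.p.
\begin{equation}\label{eq:angle}
1-\ip{u(x),u(y)}=\big(1-\kappa_k(\ip{x,y})\big)(1+O(\eta)).
\end{equation}
By Fubini's theorem and Markov's inequality, w.o.p.\ the set of exceptional $y$ for a given $x$ has measure at most $n^{-3}$, and so does the set of exceptional pairs. We may thus integrate \eqref{eq:angle}. It follows that $\ip{u(x),\bar u}$ and $|\bar u|^2$ equal $\bar q+O(\eta\vs_k^2)$ w.o.p., and hence
\begin{equation}\label{eq:Q}
\ip{u(x),Qu(y)}=\bar q+O(\eta\vs_k^2)\quad\text{w.o.p.},
\end{equation}
also when $x=y$. Since $|h(x)|=1+O(\eta)$ and $[A_\star]\le Ck^{-2}$, this gives the bound on $\|E_A\|_4$. It also gives $\E\|A\|_{\tr}=\E\int A(x,x)\le Ck^{-2}$, and hence the trace bound on $E_A$. The trace bound on $E_B$ follows from \eqref{eq:factor} and Lemma~\ref{lem:back}.

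Fix $x\ne y$ and $t$. Given $h$, the pair $(z,z')=(W^th(x),Wh(y))$ has the law of $(Wp_0,Wp_0')$ for suitable vectors $p_0,p_0'$. By \eqref{eq:cov}, \eqref{eq:angle} and \eqref{eq:Q}, w.o.p.\ their angle satisfies
\[
s_0=s_0^\star(1+O(\eta)),\qquad s_0^\star=(1-t)(1-\bar q)+t\big(1-\kappa_k(\ip{x,y})\big)\le Ck^{-2}.
\]
Put $s_j^\star=\psi^{\circ j}(s_0^\star)\le Ck^{-2}$. Lemma~\ref{lem:forwardR} gives $s_j=s_j^\star(1+O(\eta))$ w.o.p. The formula for $\psi'$ then yields $\psi'(s_j)=\psi'(s_j^\star)+O(\eta/k)$. Also, $r_j-\psi'(s_{j-1})$ is an $n$-average. Taking logarithms and summing with \eqref{eq:mart}, we get w.o.p., for all $j\le K$,
\[
r_1\cdots r_j=(\psi^{\circ j})'(s_0^\star)(1+O_\delta(\eta))\le2.
\]
In \eqref{eq:back}, the coefficient of $\xi_j$ is predictable and at most $C\log^2n$ w.o.p. After truncating it at this level, \eqref{eq:mart} shows that the sum in \eqref{eq:back} is $O(\eta)$ w.o.p. Since $(\psi^{\circ K})'(s)=(\kappa^{\circ K})'(1-s)$, the bound on $\|E_B\|_4$ follows.

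Finally, $\E\|F^\circ\|^2=\frac12\iint\E|h_L(x)-h_L(y)|^2$. Write
\[
|h_L(x)-h_L(y)|^2=\big(|h_L(x)|-|h_L(y)|\big)^2+2|h_L(x)||h_L(y)|\,s_L,
\]
where now $s_L$ refers to the inputs $x,y$, and apply Lemma~\ref{lem:forwardR}.
\end{proof}

\subsection{An entropy bound}\label{A6}

Let $\mu$ be a Gaussian measure on a Hilbert space, with mean $m_0$ and with covariance of operator norm at most $\lambda$. If $\mu'$ has mean $m$, then
\begin{equation}\label{eq:KL}
\|m-m_0\|^2\le2\lambda\,\mathrm{KL}(\mu'\|\mu).
\end{equation}
This follows from the Donsker--Varadhan formula with the test function $\ip{m-m_0,\cdot}/\lambda$.

Let $\theta\in\R^P$ collect all the weights, so that $P\le Cn^2L$. Put $\theta^t=t\theta+\sqrt{1-t^2}\,\hat\theta$, where $\hat\theta$ is an independent copy, and let $F_t$ be the network with weights $\theta^t$. The mutual information between $\theta$ and $\theta^t$ is $I_t=-\frac P2\log(1-t^2)$.

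\begin{proposition}\label{prop:entropy}
There is $t=t_L$ such that $\E\|F-F_t\|^2=o(\vs_L^2)$, with $I_t\le Cn^2L^2$ under \textnormal{(H)} and $I_t\le Cn^2L\log L$ for ReLU. If $I_t\ll D_L$, then uniformly over all couplings
\[
\big|\E\ip{F^\circ,T_L^\circ}\big|=o\big(\vs_L^2+\E\|F^\circ\|^2\big).
\]
\end{proposition}

\begin{proof}
Let $e_k$ be the mean squared distance between the features of the two networks at layer $k$, for the same input. The difference between two corresponding preactivations, or between the outputs if $k=L$, has second moment at most $e_k+2(1-t)\E|h_k|^2$.

Under (H) this gives $e_{k+1}\le C(e_k+1-t)$, and we take $1-t=e^{-C'L}$ with $C'$ large. For ReLU, let $(U,V)$ be a centered Gaussian pair. Then $\E(\sigma(U)-\sigma(V))^2\le\E(U-V)^2$, by symmetry and the inequality $(U_+-V_+)^2+(U_--V_-)^2\le(U-V)^2$ for positive and negative parts. Hence $e_{k+1}\le e_k+2(1-t)$, and we take $1-t=L^{-4}$.

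Choose $J$ with $I_t\ll J^{d/2}\ll D_L$. Write $T_L=Y_0+Y_1+Y_2$ as a sum of independent Gaussian fields, whose covariances are the terms of $\kappa_L$ of degree $0$, of degree in $[1,J)$, and of degree at least $J$. By \eqref{eq:band} and \eqref{eq:high}, we have $\E\|Y_1\|^2=o(\vs_L^2)$ and $\E\|Y_2\|^2\le C\vs_L^2$, and the covariance of $Y_2$ has norm at most $C\vs_L^2J^{-d/2}$.

Any coupling of $F$ and $T_L$ extends to a coupling of $\theta$ and $(Y_0,Y_1,Y_2)$. Take $\hat\theta$ independent of all these. By \eqref{eq:KL} and the data processing inequality,
\[
\E\big\|\E[Y_2|\theta^t]\big\|^2\le C\vs_L^2J^{-d/2}I_t=o(\vs_L^2).
\]
Since $Y_0$ is constant on the sphere,
\[
\E\ip{F^\circ,T_L^\circ}=\E\ip{F^\circ,Y_1}+\E\ip{F^\circ-F_t^\circ,Y_2}+\E\ip{F_t^\circ,\E[Y_2|\theta^t]}.
\]
Apply the Cauchy--Schwarz inequality to each term, noting that $F_t$ has the law of $F$.
\end{proof}

\subsection{Proof of the main theorems}\label{A7}

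\begin{proof}[Proof of Theorem~\ref{thm:H}]
The order of $\mathcal D_\alpha$ was found in Lemma~\ref{lem:eigen}. The mean $\bar F$ has the law of $(\iint G_L)^{1/2}Z$, with $Z$ independent of $G_L$. For $L\le n^{1/3}$, Lemma~\ref{lem:forwardH}(a) therefore gives
\begin{equation}\label{eq:mean}
\W(\bar F,\bar T_L)\to0,\qquad\E\|F^\circ\|^2\to1-q.
\end{equation}

(a) Here $L=O(\log n)$. Fix $K$ and $R$, put $M=R\Lambda_L$, and make the choices of Proposition~\ref{prop:H}. For some $c'\in(0,1)$,
\[
\vartheta:=D_L\eta^4\le Cn^{-2}\big(D_L+D_L^{1-c'}\log^4n\big)\to0.
\]
The first line of \eqref{eq:Delta} is at most
\begin{equation}\label{eq:first}
C_{K,R}\big(\vartheta^{1/2}+(\Lambda_L^2/J)^{d/8}\vartheta^{1/4}\big).
\end{equation}
Choose $J\ge2$ so that $\Lambda_L^2/J\to\infty$ slowly enough for this to vanish. By Lemma~\ref{lem:iterates} and \eqref{eq:low},
\[
[A_\star]_J\to0,\qquad[B_\star]_J\le4B_\star(1-1/J)\to4\kappa'(q)^K.
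\]
Proposition~\ref{prop:layer}, together with \eqref{eq:band} and \eqref{eq:mean}, gives a coupling with $T_L^\circ$ independent of $\F$ and
\[
\limsup\E\|F^\circ-T_L^\circ\|^2\le C\kappa'(q)^K+CR^{-2}.
\]
The constant $C$ depends on neither $K$ nor $R$.

It remains to couple the means. By \eqref{eq:covid} and \eqref{eq:product},
\[
\E\big(\bar F-\E[\bar F|\F]\big)^2=\E\iint A\odot B=\iint\kappa_L-\kappa^{\circ K}(\bar q)+O_K(\eta)\to0.
\]
By \eqref{eq:mean}, we can thus construct a copy of $\bar T_L$ from $\E[\bar F|\F]$ and an independent uniform variable, in such a way that $\E(\bar F-\bar T_L)^2\to0$. This copy is independent of $T_L^\circ$, so $\bar T_L+T_L^\circ$ has the law of $T_L$. Letting $K,R\to\infty$ proves (a).

(b) Since $L\asymp\log D_L$, the hypothesis implies $D_L\gg n^2L^2$. Also, $\E\|F\|^2$ is bounded. Proposition~\ref{prop:entropy} gives the first claim, and therefore
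\[
\W(F,T_L)^2\ge\W(F^\circ,T_L^\circ)^2\ge\vs_L^2+\E\|F^\circ\|^2-o(1).
\]
This is at least $1-q-o(1)$. For $L\le n^{1/3}$ it equals $2(1-q)-o(1)$, by \eqref{eq:mean}. For the matching upper bound, couple the means optimally and take $T_L^\circ$ independent of everything else.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
(a) Let $\mu'$ and $\mu$ be the laws of the $N$ observations when the target is $F$ and $T_L$, respectively. Convexity of the relative entropy, applied to an optimal coupling, gives
\[
\mathrm{KL}(\mu'\|\mu)\le\frac N{2\nu^2}\,\W(F,T_L)^2.
\]
Under $\mu$, the law of $y_i$ given $x_i$ and the earlier observations is Gaussian, with mean $\hat T_i^{\rm ker}(x_i)$ and variance at most $1+\nu^2$. Under $\mu'$, its mean is $\hat T_i^{\rm Bayes}(x_i)$. Orthogonality of the conditional expectation, the chain rule and \eqref{eq:KL} give
\[
R_N^{\rm ker}-R_N^{\rm Bayes}=\frac1N\sum_{i=1}^N\E\|\hat T_i^{\rm ker}-\hat T_i^{\rm Bayes}\|^2\le(1+\nu^{-2})\,\W(F,T_L)^2.
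\]
Now apply Theorem~\ref{thm:H}(a).

(b) We have already seen that $D_L\gg n^2L^2$, so the range of $N$ is not empty. Take $t$ from Proposition~\ref{prop:entropy}. By revealing $\theta^t$, and comparing with observations generated by $F_t$, we bound the mutual information between $\theta$ and the data by
\[
I_t+\frac N{2\nu^2}\,\E\|F-F_t\|^2=o(N).
\]
By the chain rule, this information equals $\sum_i\E\,\mathrm{KL}\big(\mathcal N(F(x_i),\nu^2)\,\|\,\pi_i\big)$, where $\pi_i$ is the predictive law of $y_i$.

Choose $i$ uniformly in $\{1,\dots,N\}$. Let $F'$ be an independent draw from the posterior given the first $i-1$ observations. By Pinsker's inequality, both $\mathcal N(F(x_i),\nu^2)$ and $\mathcal N(F'(x_i),\nu^2)$ are at expected total variation distance $o(1)$ from $\pi_i$. Hence $F(x_i)-F'(x_i)\to0$ in probability. The fourth moments are bounded, so
\[
2R_N^{\rm Bayes}=\E\big(F(x_i)-F'(x_i)\big)^2\to0.
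\]

The covariance $\E G_L$ of $F$ is a continuous function of $\ip{x,y}$ that does not depend on $d$. It is thus positive definite on spheres of every dimension. By Schoenberg's theorem \cite{Schoenberg}, it is a power series with non-negative coefficients. By Lemma~\ref{lem:forwardH}(a), it differs uniformly from $\kappa_L$ by $o(1)$. A linear rule takes values in a subspace of dimension less than $N$ that is independent of $F$. Its risk is therefore at least the trace of $\E G_L$ minus the sum of the $N$ largest eigenvalues. By Lemma~\ref{lem:eigen}, this is at least $1-q-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:R}]
(a) Since $\beta<1/2$, Proposition~\ref{prop:R} applies and gives $\E\|F^\circ\|^2\sim\vs_L^2$. Fix $\delta$ and $R$, and put $M=RL$. By hypothesis,
\[
\vartheta:=D_L\eta^4=L^{d+2}n^{-2}\log^{12}n\to0.
\]
The first line of \eqref{eq:Delta} is at most $L^{-2}$ times the expression \eqref{eq:first}, with a constant depending on $\delta$ and $R$. It is thus $o(L^{-2})$ for a suitable $J\ll L^2$. By \eqref{eq:band}, also $[A_\star]_J=o(L^{-2})$.

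The number $B_\star(1-1/J)$ is an average of $(\psi^{\circ K})'(s)$ over values $s=(1+o(1))(c_0k)^{-2}$. By concavity and \eqref{eq:relu},
\[
(\psi^{\circ K})'(s)\le\frac{\psi^{\circ K}(s)-\psi^{\circ K}(s/4)}{3s/4}\longrightarrow\frac43\,\delta^2\big(1-(1+\delta)^{-2}\big)\le3\delta^3.
\]
Hence $[B_\star]_J\,\E\|E_A\|_{\tr}\le C\delta L^{-2}$ for large $n$. Proposition~\ref{prop:layer} and \eqref{eq:band} give
\[
\limsup\W(F^\circ,T_L^\circ)^2/\vs_L^2\le C\delta+CR^{-2}.
\]
Let $\delta\to0$ and $R\to\infty$.

(b) If $\beta>2/(d-1)$, then $n^2L\log L\ll L^d$. Proposition~\ref{prop:entropy} gives $\W(F^\circ,T_L^\circ)^2\ge(1-o(1))\vs_L^2$.

Suppose now that $\beta>1/2$. We have $\E[|h_L(x)|^2\,|\,h_1]=|h_1(x)|^2$. The triangle inequality in conditional $L^2$ therefore gives
\[
\E\|F^\circ\|^2=\frac12\iint\E|h_L(x)-h_L(y)|^2\ge\frac12\iint\E\big(|h_1(x)|-|h_1(y)|\big)^2.
\]
For $x\ne y$, the variable $\sqrt n\,(|h_1(x)|-|h_1(y)|)$ has a non-degenerate Gaussian limit. By Fatou's lemma, $\E\|F^\circ\|^2\ge c/n$. Thus $\W(F^\circ,T_L^\circ)\ge\sqrt{c/n}-\vs_L\gg\vs_L$.
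\end{proof}

\end{document}
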